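# Spectral Graph Neural Networks are Complete on Graphs with Dense Eigenvectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral graph neural networks fail to distinguish some graphs with a simple spectrum, and so does every level of the Weisfeiler–Leman hierarchy. We prove that every such failure requires a localized eigenvector, and we determine how localized it must be.

If each eigenvector of a simple spectrum graph is nonzero on more than a $1/k$ fraction of the nodes, where $k\ge2$, then the $k$-dimensional folklore Weisfeiler–Leman test ($k$-FWL) identifies the graph. The fraction $1/(k+2)$ does not suffice. For the Eigenspace Projection GNN (EPNN) the exact threshold is $3/4$. For its equivariant variant, equiEPNN, it is $1/2$, and this model has exactly the power of $2$-FWL on simple spectrum graphs.

The phenomenon extends to all graphs. If eigenvalue multiplicities are at most $m$ and every eigenvector is nonzero on at least a $\delta$ fraction of the nodes, then the Weisfeiler–Leman dimension is $O(\delta^{-1}\log 2m)$, whatever the number of nodes.

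## 1 Introduction

Graph Neural Networks (GNNs) are often given the eigenvectors of a graph matrix as additional input. These features let a network separate graphs that message passing alone confuses. The strongest guarantee one can ask for is *completeness*: the ability to separate all non-isomorphic graphs in a class.

Hordan, Bechler-Speicher, Lifshitz and Dym [1] proposed grading graphs by their largest eigenvalue multiplicity, and asking where in this hierarchy a model is complete. The answers so far have been negative. They showed that EPNN and their stronger model equiEPNN already fail at multiplicity one. Hordan, Dym and Seppelt [2] then showed that simple spectrum multigraphs on $n$ nodes can require $\Omega(n)$-FWL. Thus multiplicity alone gives no control over the order of network that a graph needs.

A positive result in [1] points to a second parameter. EPNN is complete when some node has a nonzero entry in every eigenvector, which holds if there are fewer than $n$ zeros in total. This leaves open the whole range in which a constant fraction of the $n^2$ entries vanish.

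We settle this range. Informally, a graph has *density* $\delta$ if each eigenvector is nonzero on at least a $\delta$ fraction of the nodes. Our contributions are the following.

1. The largest Weisfeiler–Leman dimension of a simple spectrum graph of density at least $\delta$ is within $1$ of $\lfloor1/\delta\rfloor$ (Theorem 1).
2. EPNN is complete on simple spectrum graphs of density above $3/4$, and fails at $3/4$ (Theorem 2).
3. On simple spectrum graphs, equiEPNN is exactly as expressive as $2$-FWL. It is complete above density $1/2$, and fails at $1/2$ (Theorem 3).
4. Every graph of multiplicity $m$ and density $\delta$ has Weisfeiler–Leman dimension at most $2+8\ln(87m)/\delta$ (Theorem 4).

| Model | Complete for density | Fails at density |
|---|---|---|
| EPNN | $>3/4$ | $3/4$ |
| equiEPNN and $2$-FWL | $>1/2$ | $1/2$ |
| $k$-FWL, $k\ge3$ | $>1/k$ | $1/(k+2)$ |

*Table 1: Thresholds on simple spectrum graphs. The guarantee of [1] is the case of density $1$.*

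## 2 Related work

### 2.1 Spectral invariant GNNs

Zhang, Zhao and Maron [3] introduced EPNN. They showed that it bounds many spectral architectures and is strictly weaker than $2$-FWL, which is called $3$-WL in [1, 3]. Gai et al. [4] characterized it by homomorphism counts. These results compare models with one another. We ask which graphs a model identifies.

### 2.2 Isomorphism testing and canonicalization

Isomorphism is decidable in polynomial time for simple spectrum [5] and for bounded multiplicity [6, 7]. The canonicalization PRiSM [2] brings the first of these results to graph learning. These algorithms solve linear systems or compute with groups, so they do not bound the Weisfeiler–Leman dimension.

We borrow two ideas from them. Stable node classes of a simple spectrum graph are orbits of sign changes [2, 5], and eigenvalue multiplicity bounds the multiplicities of a coherent algebra [7].

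### 2.3 Expressivity on simple spectrum graphs

Besides [1, 2], Maehara [8] studies which homomorphism counts determine simple spectrum graphs. The positive condition of [1] is controllability from a single node, in the sense of Godsil [9]. Babai's method of distinguishing sets [10] gives dimension $O(\delta^{-1}\log n)$ at density $\delta$. We use that method as one step in Theorem 4, and remove the dependence on $n$.

Our lower bound for $k$-FWL is the Cai–Fürer–Immerman construction [11], with an eigenvector encoding similar to that of [2]. The partial product in Section 4.1 is related to the partial linear spaces that Fuhlbrück, Köbler and Verbitsky [12] attach to graphs with color classes of size four.

## 3 Problem statement

### 3.1 Spectral decomposition and density

As in [1, 2], a graph $G$ on $[n]$ is given by a real symmetric matrix $A$, such as a weighted adjacency matrix or a Laplacian. Isomorphism is conjugation by a permutation matrix. The *support* of a vector, or of a space of vectors, is the set of nodes where it does not vanish identically.

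**Definition 1 (Density).** The density of $G$ is
$$\delta(G)=\max_{\mu}\ \min_{v}\ \mu(\operatorname{supp}v),$$
where $\mu$ ranges over probability measures on $[n]$ and $v$ over all nonzero eigenvectors of $A$.

The uniform measure shows that $\delta(G)\ge s/n$ if every eigenvector has at least $s$ nonzero entries. A point mass shows that $\delta(G)=1$ under the condition of [1].

If the spectrum $\vec\lambda$ is simple, let $V$ be an orthogonal eigenvector matrix, with columns $v_q$ and rows $V_i$. Two graphs with this spectrum are isomorphic exactly when their eigenvector matrices agree up to a permutation of the rows and signs of the columns. We always use all $n$ eigenvectors.

### 3.2 EPNN and equiEPNN

Write $\odot$ for the entrywise product. The model equiEPNN [1] starts from $h_i=V_i\odot V_i$ and $X_i=V_i$. Each layer performs the simultaneous updates
$$h_i\leftarrow \mathrm{UPDATE}_1\big(h_i,\vec\lambda,\{\!\{(h_j,X_i\odot X_j)\}\!\}_{j}\big),$$
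$$X_i\leftarrow X_i+\sum_j X_j\odot \mathrm{UPDATE}_2(h_i,h_j,X_i\odot X_j).$$
The output is a function of the final multiset $\{\!\{h_i\}\!\}_i$. EPNN is the case $\mathrm{UPDATE}_2=0$.

A model *separates* two graphs if some choice of depth and functions gives them different outputs. Graphs with different spectra are always separated. A model *identifies* $G$ if it separates $G$ from every non-isomorphic graph.

### 3.3 Weisfeiler–Leman tests and coherent algebras

The $k$-FWL test fails to separate two graphs exactly when Duplicator wins the bijective $(k+1)$-pebble game [11, 13]. In each round Spoiler lifts a pair of pebbles, Duplicator chooses a bijection between the node sets, and Spoiler places the pair on a node and its image. Duplicator must keep the pebbled map a partial isomorphism. The *Weisfeiler–Leman dimension* of $G$ is the least $k$ for which $k$-FWL identifies $G$.

We recall some standard facts [14]. A *coherent algebra* $\mathcal A\subseteq\mathbb R^{n\times n}$ is a linear space that contains $I$ and the all-ones matrix and is closed under transposition, matrix product and $\odot$.

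Such an algebra has a basis of $0/1$ matrices that partitions the pairs of nodes into *colors* $c(i,j)$. The diagonal colors partition the nodes into *fibers*. Each color lies in a product $C\times D$ of fibers, with constant row sums on $C$ and constant column sums on $D$. The span $F(\mathcal A)$ of the fiber indicators equals $\mathcal A\mathbf 1$.

To *mark* a node $x$ is to pass to the smallest coherent algebra $\mathcal A[x]$ containing $\mathcal A$ and $e_xe_x^T$. The stable $2$-FWL colors of a graph with marked nodes span the smallest coherent algebra containing $A$ and the marks.

**Lemma 1.** *Let $\mathcal A$ be the algebra of $G$ with $t$ marked nodes. If $\mathcal Ae_x=\mathbb R^n$ for some node $x$, then $(t+2)$-FWL identifies $G$.*

*Proof.* The hypothesis says that the colors $c(i,x)$, $i\in[n]$, are distinct. Suppose $(t+2)$-FWL does not separate $G$ from $G'$. Leaving $t$ pebbles on the marked nodes gives a marking of $G'$ that $2$-FWL does not separate from the marked $G$.

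Choose $x'$ with $c(x',x')=c(x,x)$, and let $i'$ be the unique node with $c(i',x')=c(i,x)$. The color $c(i,x)$ determines $\{\!\{(c(i,j),c(j,x))\}\!\}_j$. Hence $c(i',j')=c(i,j)$, and $i\mapsto i'$ is an isomorphism. ∎

## 4 On the completeness of spectral graph neural networks

### 4.1 Density above $1/k$ suffices for $k$-FWL

**Theorem 1 (Density bounds the dimension).** *Let $k\ge2$.*

1. *$k$-FWL identifies every simple spectrum graph with $\delta(G)>1/k$.*
2. *There is a simple spectrum graph that $k$-FWL does not identify, in which every eigenvector has at least $n/(k+2)$ nonzero entries. For $k=2$ there is one in which every eigenvector has at least $n/2$.*

In particular, a simple spectrum graph that defeats $k$-FWL has an eigenvector with at most $n/k$ nonzero entries. A linear lower bound, such as that of [2], therefore requires eigenvectors of bounded support.

We prove part 1 here and part 2 in Appendix A.1. The first step is to show that eigenvectors can be multiplied, once they are grouped suitably.

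**Lemma 2 (Sectors).** *Let $\mathcal A$ be a coherent algebra containing a simple spectrum matrix $A$.*

1. *There is an orthogonal decomposition $\mathbb R^n=\bigoplus_aW_a$ into spans of eigenvectors, called sectors, such that $\mathcal A$ consists of all matrices preserving every $W_a$. One sector, called principal, is $F(\mathcal A)$.*
2. *If the supports of sectors $a$ and $b$ meet, then a unique sector $ab=ba$ contains $W_a\odot W_b$. We have $(ab)b=a$. A node lying in two of the supports of $a$, $b$, $ab$ lies in all three.*
3. *For a node $x$, put $L_x=\{a:x\in\operatorname{supp}a\}$. Then $\mathcal Ae_x=\bigoplus_{a\in L_x}W_a$. Each sector of $\mathcal A[x]$ is a sum of sectors of $\mathcal A$. If $a\in L_x$, then $a$ lies in the principal sector of $\mathcal A[x]$, and $b$ and $ab$ lie in the same sector of $\mathcal A[x]$ whenever $ab$ is defined.*

*Proof.* (1) Each $v_qv_q^T$ is a polynomial in $A$, so it lies in $\mathcal A$. Hence "$v_pv_q^T\in\mathcal A$" is an equivalence relation on the eigenvectors. Let the sectors be the spans of its classes.

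For $N\in\mathcal A$, multiplying by $v_pv_p^T$ and $v_qv_q^T$ gives $(v_p^TNv_q)\,v_pv_q^T\in\mathcal A$. So $v_p^TNv_q=0$ unless $p$ and $q$ are equivalent, which proves the description of $\mathcal A$. It follows that, for nonzero vectors $y,z$,
$$yz^T\in\mathcal A\iff y\text{ and }z\text{ lie in a common sector}.\tag{1}$$
In particular $\mathbf 1$ lies in a sector, and that sector is $\mathcal A\mathbf 1$.

(2) For $y,y'\in W_a$ and $z,z'\in W_b$,
$$(y\odot z)(y'\odot z')^T=(yy'^T)\odot(zz'^T)\in\mathcal A.$$
By (1), all nonzero products lie in one sector $ab$. Its support contains $\operatorname{supp}a\cap\operatorname{supp}b$. If $y\odot z\neq0$, then $\langle y\odot z\odot z,y\rangle>0$, so $(ab)b=a$. Symmetrically $(ab)a=b$, and the statement about supports follows.

(3) The formula for $\mathcal Ae_x$ follows from part 1. Enlarging the algebra coarsens the equivalence relation, so new sectors are sums of old ones.

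The space $F(\mathcal A[x])$ contains $e_x$ and is invariant under $\mathcal A$, so it contains $W_a$ for each $a\in L_x$. For $y\in W_a$, the matrix $\operatorname{diag}(y)$ therefore lies in $\mathcal A[x]$. It preserves the new sectors and maps $W_b$ into $W_{ab}$, nontrivially for some $y$. ∎

The next lemma adapts the classical proof that a proper subgroup contains at most half of a group. We write $\|\nu\|$ for the total mass of a measure.

**Lemma 3 (Majority).** *Let $\nu$ be a nonzero measure on the nodes, and let $M$ be the set of sectors $a$ with $\nu(\operatorname{supp}a)>\|\nu\|/2$. There is a node $x$ with $\nu(x)>0$ and the following property: for every $p\in M\setminus L_x$ there is $q\in L_x$ such that $pq$ is defined and $pq\notin M$.*

*Proof.* The principal sector has full support, so $M$ is nonempty. By averaging, some $x$ with $\nu(x)>0$ satisfies $|L_x\cap M|>|M|/2$.

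Fix $p\in M\setminus L_x$, and consider the products $pq$ with $q\in L_x\cap M$. They are defined, because two sets of more than half the mass meet. They are distinct, because $(pq)p=q$. None lies in $L_x$, because otherwise $p=(pq)q$ would. There are more than $|M\setminus L_x|$ of them, so one lies outside $M$. ∎

We now show that one mark allows us to discard mass $\delta$ without lowering the density.

**Lemma 4 (One mark).** *Suppose $\mathcal A$ has a non-principal sector, and a measure $\mu$ gives mass at least $\delta>0$ to the support of every non-principal sector. Then there are a node $x$ and a measure $\mu'$ with $\|\mu'\|\le\|\mu\|-\delta$ that gives mass at least $\delta$ to the support of every non-principal sector of $\mathcal A[x]$.*

*Proof.* Choose a non-principal sector $a$ minimizing $\gamma=\mu(\operatorname{supp}a)$, so that $\gamma\ge\delta$. Let $\nu$ be the restriction of $\mu$ to $\operatorname{supp}a$, and put $\mu'=\mu-\nu$. Take $M$ and $x$ from Lemma 3. Since $\nu(x)>0$, we have $a\in L_x$.

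Let $W$ be a non-principal sector of $\mathcal A[x]$. By Lemma 2(3), every old sector inside $W$ lies outside $L_x$, and in particular is non-principal. Choose such a sector $p$. If $p\in M$, replace it by the product $pq$ from Lemma 3, which also lies inside $W$. Thus we may assume $\nu(\operatorname{supp}p)\le\gamma/2$.

If the supports of $p$ and $a$ are disjoint, then $\mu'(\operatorname{supp}p)=\mu(\operatorname{supp}p)\ge\gamma$.

Otherwise $pa$ is defined and lies inside $W$. By Lemma 2(2), the supports of $p$ and $pa$ coincide inside $\operatorname{supp}a$ and are disjoint outside it. Each has $\mu$-mass at least $\gamma$, of which at most $\gamma/2$ was discarded. Together they retain mass at least $\gamma$. ∎

*Proof of Theorem 1(1).* Start with the coherent algebra of $G$ and a measure attaining $\delta=\delta(G)$. Every sector contains an eigenvector, so its support has mass at least $\delta$.

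Apply Lemma 4 a total of $k-2$ times. If at any stage only the principal sector remains, then the algebra contains all matrices and Lemma 1 applies.

Otherwise, the final measure is nonzero and has total mass at most $1-(k-2)\delta<2\delta$. Every sector then has more than half of the mass. In Lemma 3 the set $M$ consists of all sectors, which forces $L_x=M$. Hence $\mathcal Ae_x=\mathbb R^n$, and Lemma 1 applies with $t=k-2$. ∎

### 4.2 The threshold for EPNN is $3/4$

**Theorem 2 (Completeness of EPNN).** *EPNN identifies every simple spectrum graph with $\delta(G)>3/4$. It fails to identify a simple spectrum graph on $16$ nodes in which every eigenvector has at least $12$ nonzero entries.*

*Proof idea.* A graph that EPNN confuses with $G$ differs from $G$ by a separate sign change on each stable node class. These sign changes are governed by relations among at most three eigenvectors. Replacing one eigenvector in such a relation involves four eigenvectors, and above density $3/4$ any four share a node. This lets us merge the separate sign changes into a global one. The full proof and the counterexample are in Appendix A.2.

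### 4.3 The threshold for equiEPNN is $1/2$

**Theorem 3 (Expressive power of equiEPNN).** *Two simple spectrum graphs are separated by equiEPNN if and only if they are separated by $2$-FWL. Consequently, equiEPNN identifies every simple spectrum graph with $\delta(G)>1/2$, and fails on one with $\delta(G)=1/2$.*

*Proof idea.* Consider a run of the network whose coloring of node pairs is as fine as possible. Small equivariant updates cannot refine it, and this forces the span of its colors to be closed under a symmetrized product. The sign symmetries of a simple spectrum upgrade this to closure under matrix multiplication. See Appendix A.3.

Thus the equivariant update of [1] doubles the fraction of zeros that each eigenvector may safely have, from one quarter to one half.

### 4.4 Completeness with repeated eigenvalues

**Theorem 4 (All multiplicities).** *If every eigenvalue of $G$ has multiplicity at most $m$, then the Weisfeiler–Leman dimension of $G$ is at most*
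$$2+\frac{8\ln(87m)}{\delta(G)}.$$

At every level of the multiplicity hierarchy, a test of fixed order is therefore complete on graphs whose density is bounded below. The same holds for any architecture that simulates this test, such as the higher-order networks of [15].

*Proof idea.* A random mark separates two given nodes with probability at least $\delta$. A union bound over all nodes would cost a factor $\log n$, so we arrange that every union bound has only $O(m)$ terms. Two batches of marks turn the colors inside a typical fiber into permutations. Such a fiber can only split into equal parts. A dimension count shows that a third batch makes these parts of size at most $2m$, and a fourth makes them singletons. See Appendix A.4.

## 5 Future work

For $k\ge3$, the exact threshold in $[1/(k+2),1/k]$ remains open. We also do not know whether Theorem 4 needs any dependence on $m$. Our positive results hold for all symmetric matrices, but our extremal examples are weighted, so unweighted graphs could have lower thresholds. Finally, all our results concern exact and complete eigendecompositions. Versions for truncated or noisy eigenvectors would be useful in practice.

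## Appendix A. Proofs

In both counterexamples we specify two orthogonal bases. We obtain graphs $G$ and $G'$ by normalizing the vectors and assigning the same distinct eigenvalues to corresponding vectors.

### A.1 Proof of Theorem 1(2)

Let $r=k+2$, and let $E(u)$ be the set of edges at a vertex $u$ of $K_r$. The *block* of $u$ in $G$ consists of the nodes $(u,z)$ with $z\in\mathbb F_2^{E(u)}$ of even weight. In $G'$ we use odd weight at one vertex and even weight at the others.

The functions $\chi_S(z)=(-1)^{\sum_{e\in S}z_e}$ form an orthogonal basis on a block when $S$ ranges over representatives of the subsets of $E(u)$ modulo complementation. Since $|E(u)|\ge3$, we may include the empty set and all singletons among the representatives. In both graphs, take the following eigenvectors:

- the $r$ columns of the orthogonal matrix $I-\frac2r\mathbf 1\mathbf 1^T$, viewed as functions constant on blocks;
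- for each edge $e=uw$, the two vectors $(-1)^{z_e}(\mathbf 1_u\pm\mathbf 1_w)$, where $\mathbf 1_u$ is the indicator of block $u$;
- each remaining $\chi_S$, supported on its own block.

Every vector is nonzero on at least one whole block. Vectors of the first kind have no zeros. For $r=4$ there are none of the third kind, so every vector is nonzero on at least half of the nodes.

**The graphs are not isomorphic.** The supports of the edge vectors determine the blocks, so an isomorphism preserves them. If it multiplies the "$+$" vector of $e$ by $(-1)^{y_e}$, then it acts on each block as the shift $z\mapsto z+y|_{E(u)}$. Thus $\sum_{e\in E(u)}y_e$ is odd at exactly one vertex. This is impossible, since each edge is counted twice.

**Duplicator wins with $k+1$ pebbles.** She maintains a shift $y$ that gives the pebbled map and has the correct parity on all blocks but one. The exceptional block $u$ carries no pebble. Initially $y=0$.

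When Spoiler lifts a pebble, at most $k$ remain, so another block $w\ne u$ is also free. Duplicator plays the shift $y$ outside block $u$, and the shift $y+\mathbf 1_{uw}$ on block $u$. If Spoiler plays in block $u$, she replaces $y$ by $y+\mathbf 1_{uw}$, and $w$ becomes exceptional. Otherwise she keeps $y$.

A common shift multiplies each eigenvector by a single sign. It therefore preserves $V_i\odot V_j$, and hence $A_{ij}$, on the pebbled nodes. ∎

### A.2 Proof of Theorem 2

Let $G,G'$ have the same simple spectrum. Call a coloring $h$ of their nodes *stable* if both of the following hold:

- each color occurs equally often in the two graphs;
- $h_i$ determines $V_i\odot V_i$ and $\{\!\{(h_j,V_i\odot V_j)\}\!\}_j$, by the same rule in both graphs.

If EPNN does not separate the graphs, then injective updates produce a stable coloring.

We identify nodes with their rows, which are distinct. For a color class $C$ of $G$, let $C'$ be the corresponding class of $G'$, and let $T_C$ be the set of columns that are nonzero on $C$.

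**Lemma 5.** *For a stable coloring, the following hold.*

1. *The group $\Gamma_C=\{g\in\{\pm1\}^{T_C}:gC=C\}$ acts freely and transitively on $C$. Moreover, $C'=s_CC$ for some $s_C\in\{\pm1\}^{T_C}$.*
2. *Every character of $\Gamma_C$ has the form $\chi_q(g)=g_q$ for some $q\in T_C$.*
3. *Call a tuple $R$ of columns in $T_C$ a relation of $C$ if $\prod_{q\in R}\chi_q=1$. A tuple in $T_C\cap T_D$ is a relation of $C$ if and only if it is a relation of $D$. In that case $\prod_{q\in R}s_{C,q}=\prod_{q\in R}s_{D,q}$.*

*Proof.* (1) For $i,j\in C$ we have $V_j=gV_i$ for a unique sign vector $g$ on $T_C$. Stability gives
$$\{\!\{V_i\odot V_l\}\!\}_{l\in C}=\{\!\{V_i\odot gV_l\}\!\}_{l\in C}.$$
Canceling $V_i$ gives $gC=C$. Taking $j\in C'$ instead gives $s_C$.

(2) The restrictions of the eigenvectors to $C$ span $\mathbb R^C$, and each nonzero restriction is a multiple of some $\chi_q$. So all $|C|$ characters occur.

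(3) Let $v_R$ be the entrywise product of the columns in $R$. Then $R$ is a relation of $D$ exactly when $v_R$ is constant on $D$. In that case $\{\!\{v_R(i)v_R(j)\}\!\}_{j\in D}$ consists of one repeated nonzero value. By stability, this value is independent of $i\in C$ and is the same in $G'$. The first fact makes $v_R$ constant on $C$, and the second gives the equality of signs. ∎

**Completeness.** Assume that $\delta(G)>3/4$ and that EPNN does not separate $G$ from $G'$. Any four columns lie in a common $T_C$. By Lemma 5(3), we can therefore speak of a relation $R$ of length two or three, and of its sign $f(R)=\prod_{q\in R}s_{C,q}$, without naming $C$.

Write $p\approx q$ if $(p,q)$ is a relation. A class containing $p,q,r$ shows that $\approx$ is an equivalence relation, and that $f(p,q)f(q,r)=f(p,r)$ for equivalent columns. Choose a representative $p_0$ of each equivalence class, and multiply column $p$ of $V'$ by $f(p_0,p)$. This does not change $G'$, and afterwards $f=1$ on all relations of length two.

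Suppose $(p,q,r)$ is a relation. Classes containing four given columns show the following.

- If $p\approx p'$, then $(p',q,r)$ is a relation with the same sign.
- If $(p,q,r')$ is also a relation, then $r\approx r'$.

By Lemma 5(2), every pair $p,q$ extends to a relation $(p,q,r)$. Hence the set $\mathcal Q$ of equivalence classes has a commutative product $[p][q]=[r]$, which satisfies $(ab)b=a$. For each $C$, the set $L_C$ of equivalence classes meeting $T_C$ is closed under this product, and $[q]\mapsto\chi_q$ identifies it with the character group of $\Gamma_C$.

By averaging over the nodes, some class $C_0$ has $|L_{C_0}|>|\mathcal Q|/2$. If some $a$ were outside $L_{C_0}$, then $aL_{C_0}$ would be a disjoint set of the same size. So $L_{C_0}=\mathcal Q$.

The vector $s_{C_0}$ is constant on equivalence classes. Multiply every column of $V'$ by the value of $s_{C_0}$ on its class. Relations of length two still have sign $1$, and now $s_{C_0}=\mathbf 1$. Every relation of length three can be moved into $T_{C_0}$, one entry at a time, without changing its sign. So all these relations have sign $1$ as well.

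It follows that each $s_C$ defines a homomorphism from the character group of $\Gamma_C$ to $\{\pm1\}$. Every such homomorphism is evaluation at an element of $\Gamma_C$. Thus $s_C\in\Gamma_C$ and $C'=C$. The matrices $V$ and $V'$ now have the same rows, so $G\cong G'$.

**The counterexample.** The nodes are $\{0,1,2,3\}\times\mathbb F_2^2$, divided into four blocks by the first coordinate. Let $\chi_1,\chi_2,\chi_3$ be the nontrivial characters of $\mathbb F_2^2$, so that $\chi_1\chi_2\chi_3=1$.

Four eigenvectors are the columns of a $4\times4$ Hadamard matrix, viewed as functions constant on blocks. For each cyclic shift $(j,j',j'')$ of $(1,2,3)$, list the blocks in the order $(0,j,j',j'')$ and take
$$a_j=(0,1,1,1)\otimes\chi_j,\qquad \tilde a_j=(0,2,-1,-1)\otimes\chi_j,$$
$$b_j=(1,0,1,-1)\otimes\chi_j,\qquad \tilde b_j=(2,0,-1,1)\otimes\chi_j.$$
These sixteen vectors are orthogonal, and each has at least twelve nonzero entries. They define $G$. To define $G'$, negate $b_1$ and $\tilde b_1$ on block $0$. This preserves orthogonality.

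An isomorphism must preserve the blocks, since their zero patterns differ. Suppose it multiplies $a_j$ by $\sigma_j$ and $b_j$ by $\tau_j$.

- On block $j'$, the product $a_j\odot b_j$ equals $1$ in both graphs, so $\sigma_j=\tau_j$.
- On block $1$, the product $a_1\odot a_2\odot a_3$ equals $1$ in both graphs, so $\sigma_1\sigma_2\sigma_3=1$.
- On block $0$, the product $b_1\odot b_2\odot b_3$ equals $1$ in $G$ and $-1$ in $G'$, so $\tau_1\tau_2\tau_3=-1$.

These conditions are contradictory, so the graphs are not isomorphic.

It remains to show that the coloring by blocks is stable, since then every EPNN feature depends only on the block. Translations by $\mathbb F_2^2$ are automorphisms of both graphs. It therefore suffices to match the products $V_i\odot V_l$ between each pair of blocks.

These products can differ only between block $0$ and a block $j\in\{2,3\}$. The nonconstant columns shared by those blocks are $b_1,\tilde b_1,b_t,\tilde b_t$, where $\{j,t\}=\{2,3\}$. Translating block $0$ by the element $g$ with $\chi_1(g)=-1$ and $\chi_t(g)=1$ matches the products. ∎

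### A.3 Proof of Theorem 3

Given a coloring $c$ of the node pairs of $G$ and of $G'$, let $\mathcal B$ be the space of pairs of matrices whose entries are a common function of $c$. We denote such a pair by one letter and perform operations in both graphs at once.

**If $2$-FWL does not separate the graphs, neither does equiEPNN.** For the stable $2$-FWL coloring, $\mathcal B$ is an algebra containing $A$. The traces of the powers of $A$ agree, so the spectra agree and $v_qv_q^T\in\mathcal B$.

By induction on the layers, $h_i$ is a common function of $c(i,i)$, and each column $x_q$ of $X$ satisfies $x_qx_q^T\in\mathcal B$. Indeed, $c(i,i)$ determines the multiset used to update $h_i$, and the equivariant update replaces $x_q$ by $(I+N_q)x_q$ with $N_q\in\mathcal B$. Hence the outputs agree.

**If equiEPNN does not separate the graphs, neither does $2$-FWL.** A state reached by running the same layers on both graphs gives the pair coloring
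$$c(i,j)=(h_i,h_j,X_i\odot X_j).$$
Call the state *admissible* if $X$ is invertible in both graphs and $V_i\odot V_j$ is a common function of $c(i,j)$. The initial state is admissible. Choose an admissible state that maximizes the number of node colors plus the number of pair colors. Its space $\mathcal B$ contains $I$ and $A$, and is closed under transposition.

*Step 1: the node classes.* A layer with injective $\mathrm{UPDATE}_1$ and zero $\mathrm{UPDATE}_2$ cannot refine this state. So $h_i$ determines $\{\!\{c(i,j)\}\!\}_j$, and in particular $c(i,i)$. Since no readout separates the graphs, $h$ is stable in the sense of Appendix A.2.

By Lemma 5(1), each class $C$ carries the same group $\Gamma_C$ in both graphs. Let $\Pi_g$ be the permutation matrix of $g\in\Gamma_C$ on $C$. A color in $C\times C$ is contained in one $\Pi_g$ and occurs in every row, so it equals $\Pi_g$. Thus the elements of $\mathcal B$ supported on $C\times C$ are the linear combinations of the $\Pi_g$. They are symmetric and closed under multiplication.

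*Step 2: symmetrized products.* Let $N\in\mathcal B$. A layer that keeps $h$ and has $\mathrm{UPDATE}_2=\varepsilon N_{ij}\mathbf 1$ replaces $X$ by $(I+\varepsilon N)X$. For small $\varepsilon$, this matrix is invertible and distinct colors remain distinct. The new state is admissible, so by maximality it has the same partition of the pairs.

Put $Q=XX^T$. Then $(I+\varepsilon N)Q(I+\varepsilon N)^T\in\mathcal B$ for all small $\varepsilon$, and hence $NQN^T\in\mathcal B$. By polarization,
$$N*Y:=NQY+YQN\in\mathcal B\qquad\text{for symmetric }N,Y\in\mathcal B.$$
Taking $Y=I$ repeatedly shows that all powers of $Q$ lie in $\mathcal B$. Interpolation on the two spectra of $Q$ then gives $Q^{-2}\in\mathcal B$. The identity
$$2\,N*(N*Y)-(N*N)*Y=4\,NQYQN,$$
with $Y=Q^{-2}$, shows that $N^2\in\mathcal B$. Therefore $NY+YN\in\mathcal B$ for all symmetric $N,Y\in\mathcal B$.

*Step 3: ordinary products.* Let $R,S\in\mathcal B$ be supported on $C\times D$ and $D\times E$ respectively. Apply Step 2 to $R+R^T$ and $S+S^T$, and take the $C\times E$ block of the result.

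If $C\neq E$, this block is $RS$ or $2RS$, so $RS\in\mathcal B$. The case $C=D=E$ was settled in Step 1.

If $C=E\ne D$, the block is $RS+(RS)^T$. By the first case $\Pi_gR\in\mathcal B$, so we may replace $R$ by it and obtain $\Pi_gRS+(\Pi_gRS)^T\in\mathcal B$. The diagonal entry of this matrix at $i$ is $2(RS)_{gi,i}$. It is independent of $i\in C$ and of the graph. Thus $RS$ is a common linear combination of the $\Pi_g$, and lies in $\mathcal B$.

So $\mathcal B$ is closed under multiplication. This says that $c(i,j)$ determines $\{\!\{(c(i,l),c(l,j))\}\!\}_l$, by the same rule in both graphs. The coloring $c$ refines the initial $2$-FWL coloring and has the same histogram in both graphs. Hence $2$-FWL does not separate them.

The statements about density now follow from Theorem 1 with $k=2$. ∎

### A.4 Proof of Theorem 4

Let $\mu$ attain $\delta=\delta(G)$. For a coherent algebra $\mathcal A$ containing $A$, let $Z(\mathcal A)$ be the union of its fibers of size greater than one. We begin with two observations.

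**Observation 1 (Spreading).** Every nonzero $\mathcal A$-invariant subspace orthogonal to $F(\mathcal A)$ is supported in $Z(\mathcal A)$. It contains an eigenvector of $A$, so its support has mass at least $\delta$.

This applies to $\mathcal Ay$ whenever $y\ne0$ sums to zero on every fiber. For distinct nodes $u,v$ in one fiber, take $y=e_u-e_v$. Every node $x$ in the support of $\mathcal Ay$ has $c(x,u)\ne c(x,v)$, so marking $x$ puts $u$ and $v$ in different fibers. In particular, $\mu(Z(\mathcal A))\ge\delta$ unless $Z(\mathcal A)$ is empty.

**Observation 2 (Counting).** Since $\mathcal A$ is closed under transposition, $\mathbb R^n$ is an orthogonal sum of isotypic components $I_\rho$, indexed by the irreducible real $\mathcal A$-modules $\rho$. The orthogonal projection onto $I_\rho$ lies in $\mathcal A$. Consequently $\operatorname{supp}I_\rho$ is a union of fibers, and an invariant subspace containing $e_x$ contains a copy of $\rho$ whenever $x\in\operatorname{supp}I_\rho$.

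The module $F(\mathcal A)$ is irreducible, because $\mathcal A$ contains $\mathbf 1_C\mathbf 1_D^T$ for all fibers $C,D$. So one isotypic component contains $F(\mathcal A)$ and has full support, and Observation 1 applies to all the others.

Isomorphic copies of $\rho$ give the same eigenvalues of $A$, so $I_\rho$ is a sum of at most $m$ copies. Fix a fiber $D$, and let $d_\rho$ be the rank of $\operatorname{diag}(\mathbf 1_D)$ on one copy. Then
$$\sum_\rho d_\rho\ge |D|/m.\tag{2}$$
If an invariant subspace $U$ contains $e_x$ for all $x\in S$, then
$$\dim U|_D\ \ge\sum_{\rho:\ S\cap\operatorname{supp}I_\rho\ne\emptyset}d_\rho.\tag{3}$$
Taking $U=\mathcal Ae_u$ with $u\in D$ shows that $D\times D$ contains at least $|D|/m$ colors.

**Lemma 6 (Halving).** *Suppose $Z=Z(\mathcal A)$ is nonempty, and put $t=\lceil \ln(32m)\,\mu(Z)/\delta\rceil$. Marking at most $4t$ suitable nodes gives an algebra $\mathcal A'$ with $\mu(Z(\mathcal A'))\le\mu(Z)/2$.*

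*Proof.* Mark four batches of $t$ independent nodes, drawn from $\mu$ conditioned on $Z$. Let $\mathcal A\subseteq\mathcal A_1\subseteq\dots\subseteq\mathcal A_4$ be the resulting algebras.

A batch misses a given subset of $Z$ of mass at least $\delta$ with probability at most $\varepsilon=1/(32m)$. Since $Z(\mathcal A_j)\subseteq Z$, we can combine this bound with both observations at every stage.

Fix $u\in Z$, and let $D,D_1,\dots,D_4$ be its successive fibers. We show that $D_4=\{u\}$ with probability at least $1/2$. Each estimate below is conditional on the success of the earlier batches.

*Batch 1.* The row sums of the colors in $D\times D$ add up to $|D|$, and there are at least $|D|/m$ such colors. So at least $|D|/(2m)$ of them have row sum at most $2m$. Their column sums equal their row sums. Let $N$ be the set of $v\in D$ for which $c(u,v)$ is such a color. Then $|N|\ge|D|/(2m)$.

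Call two nodes *linked* if their color in $\mathcal A_1$ is a bijection between two fibers. This is an equivalence relation, since $\mathcal A_1$ is closed under products and transposes.

A node $v\in N$ is linked to $u$ provided that the batch separates $v$ from every $v'\neq v$ with $c(u,v')=c(u,v)$, and separates $u$ from every $u'\neq u$ with $c(u',v)=c(u,v)$. By Observation 1, this fails with probability at most $4m\varepsilon$. By Markov's inequality, except with probability $8m\varepsilon$, the node $u$ is linked to at least $|N|/2\ge|D|/(4m)$ nodes of $D$.

*Batch 2.* All nodes of $D_1$ are linked to equally many nodes of $D$, and to equally many nodes of $D_1$. Hence linking divides $D_1$ into at most $4m$ classes $B_1,B_2,\dots$ of equal size. Say $u\in B_1$, and let $\Lambda\in\mathcal A_1$ be the matrix of the linking relation on $D_1$.

For $j\ne1$, apply Observation 1 to $y=\mathbf 1_{B_1}-\mathbf 1_{B_j}$. Except with probability $\varepsilon$, the batch contains a node $x$ with $(Ry)_x\ne0$ for some $R\in\mathcal A_1$. Then $(R\Lambda)_{xu}\neq(R\Lambda)_{xv}$ for every $v\in B_j$, so $x$ separates $u$ from all of $B_j$ at once.

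Thus $D_2\subseteq B_1$, except with probability $4m\varepsilon$. In that case every color of $\mathcal A_2$ in $D_2\times D_2$ is a permutation.

*Batch 3.* These permutations act transitively on $D_2$ and preserve $F(\mathcal A_3)$. They therefore map fibers of $\mathcal A_3$ in $D_2$ to unions of such fibers. It follows that all these fibers have the same size. Their number is $\dim F(\mathcal A_3)|_{D_2}$.

Apply Observation 2 to the algebra $\mathcal A_2$, the fiber $D_2$ and the subspace $U=F(\mathcal A_3)$. The batch misses each $\operatorname{supp}I_\rho$ with probability at most $\varepsilon$. By Markov's inequality, except with probability $2\varepsilon$, the missed components account for at most half of $\sum_\rho d_\rho$. By (2) and (3), there are then at least $|D_2|/(2m)$ fibers, so $|D_3|\le2m$.

*Batch 4.* Except with probability $2m\varepsilon$, this batch separates $u$ from all other nodes of $D_3$.

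The total failure probability is at most $16m\varepsilon=1/2$. Hence the expectation of $\mu(Z(\mathcal A_4))$ is at most $\mu(Z)/2$, and some outcome does at least this well. ∎

To finish the proof of Theorem 4, start with the coherent algebra of $G$ and apply Lemma 6 repeatedly. The successive sets $Z_0,Z_1,\dots$ satisfy $\mu(Z_j)\le2^{-j}$. A nonempty $Z_j$ has mass at least $\delta$, so the process ends with all fibers of size one. Using $\mu(Z_j)/\delta\ge1$ to absorb the rounding, the number of marked nodes is at most
$$\sum_{j}4\big(\ln(32m)+1\big)\frac{\mu(Z_j)}{\delta}\le\frac{8\ln(87m)}{\delta}.$$
The final algebra contains all matrices, and Lemma 1 gives the stated bound. ∎
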